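\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{battle}{Battle}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Zb}{\overline{Z}}

\begin{document}

\title{Deciding the Battle of Infinity: A Saturation Rule for Stationary Demand without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We decide when an infinite server queue is stable under an arbitrary time-stationary ergodic demand, whose intensity may be infinite. Let $N(t)$ count the arrivals in a period of length $t$, and let $D(n)$ be the mean time needed to clear $n$ simultaneous customers. For i.i.d.\ sojourn times independent of the arrivals, the queue is stable if and only if $D(N(t))=O(t)$ almost surely. We also determine $1-E[z^{L}]$, where $L$ is the occupancy, up to universal constant factors. The criterion comes from a general principle. For time-stationary ergodic demand, the Baccelli--Foss saturation rule holds in every monotone separable system with no integrability assumption. Under further independence and monotonicity assumptions, the service requirements can be averaged out of the rule. As an application, for power-law service times of order $q>1$, a first-come first-served provider that runs $n^{1-1/q}$ servers when $n$ customers are present withstands the same demands as infinitely many servers, and no smaller order does. If the interarrival times have infinite mean as well, the rule can fail: for systems with monotone clearing times, the best threshold that guarantees stability drops from $1$ to $1/4$.

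\medskip
\noindent[Popular Summary]

Clusters of infection come in waves, so the size distribution of a single cluster cannot tell whether an idealized hospital will cope. In a stationary model with independent stays, one test does. Take all the patients of a long period and imagine that they arrive on the same day. The hospital copes exactly when the expected time to discharge them all is short compared with that period. Postponing admissions does not change the outcome. When stays have power-law tails, a hospital with far fewer beds than patients can pass the same tests as one with unlimited beds.
\end{abstract}

\maketitle

\section{Introduction}

A hospital in a pandemic, or an online service hit by a cascade of requests, receives its customers in batches whose mean size may be infinite. Toyoizumi \cite{Toyoizumi} showed that such demand can defeat even an infinite server queue. He proved that the queue is stable when the batches arrive at a finite rate and the longest sojourn time in a batch has a finite mean. This condition is necessary for independent batches at Poisson epochs, but, as he remarked, not for general arrivals. The other exact moment criteria that we know of also need Poisson, renewal or finite-state Markovian arrivals \cite{PakesKaplan,Cong,Yajima,MehraTaylor}.

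The standard tool for dependent arrivals is the saturation rule of Baccelli and Foss \cite{BaccelliFoss,BaccelliBremaud}, which extends Loynes' theorem \cite{Loynes} to all monotone separable systems. It assumes that the time needed to clear one batch has a finite mean. For the infinite server queue this is Toyoizumi's condition itself, so the rule says nothing about the remaining cases.

We remove that assumption for all time-stationary ergodic demand. We then show, for independent customers, that the demand enters the rule only through its counting function $N(t)$, and the system only through its mean clearing time $D(n)$. For the infinite server queue, and for queues whose number of servers grows with the backlog, the outcome is a necessary and sufficient condition with no critical case left over.

Our tools are classical. We apply Kingman's theorem \cite{Kingman} to an induced transformation. The resulting dichotomy extends Tanny's zero-one law for stationary sequences \cite{Tanny}, and one implication of our criterion is essentially Aaronson's ergodic theorem with large normalizing constants \cite{Aaronson}. The main step is to pass from almost sure bounds to bounds on conditional means. It combines the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ} with a two-sided maximal inequality, one half of which is modelled on the Marcinkiewicz integral \cite{Stein}.

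\section{Clearing time of a surge}\label{sec:clearing}

A system receives a finite list of \emph{units} at times $t_{1}\le\dots\le t_{n}$. A unit is a customer or a whole batch. Its \emph{mark}, an element of a standard Borel space, records the service that it requires. Let $C$ be the time at which the initially empty system finishes the list. It is a finite measurable function of the times and the marks. The system is \emph{monotone separable} \cite{BaccelliFoss} if
\begin{enumerate}
\item[(i)] $C\ge t_{n}$;
\item[(ii)] $C$ is nondecreasing in $(t_{1},\dots,t_{n})$;
\item[(iii)] adding $s$ to all the arrival times adds $s$ to $C$;
\item[(iv)] if the first $k$ units alone are finished by time $t_{k+1}$, then deleting them does not change $C$.
\end{enumerate}
The \emph{clearing time} $Z$ of the list is the value of $C$ when all its units arrive at time $0$. For i.i.d.\ marks, let $D(n)$ be the mean clearing time of $n$ units. We call the system \emph{scalable} if $D(n)=o(n)$.

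All service times below are positive and finite. In the infinite server queue, $Z$ is the longest sojourn time in the list. For i.i.d.\ sojourn times with tail $\Fb(r)=P(S>r)$, put
\begin{align}\label{eq:m}
m(y)=\int_{0}^{\infty}\min\{1,y\Fb(r)\}\,dr .
\end{align}
Then $D(n)=E[\max_{i\le n}S_{i}]$ lies between $(1-e^{-1})m(n)$ and $m(n)$, and the queue is scalable when $E[S]<\infty$. If $\Fb(r)\asymp(1+r)^{-q}$ with $q>1$, then $D(n)\asymp n^{1/q}$. Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$.

Our second example is the \emph{elastic queue}, a provider that reinforces its capacity as the backlog grows. Let $c(0)=0$, $c(1)=1$ and $c(n+1)-c(n)\in\{0,1\}$. When $n$ customers are present, the $c(n)$ who came first are in service. The choice $c(n)=n$ gives the infinite server queue. Every elastic queue is monotone separable (see Appendix \ref{app:elastic}).

\section{Stationary demand and stability}\label{sec:stability}

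A \emph{demand} is a nonempty stream of marked units arriving at times $T_{u}\in\mathbb{R}$, finitely many in each bounded interval, with simultaneous units listed in a given order. Except in Battle \ref{battle:silence} and Appendix \ref{app:quarter}, we assume that the demand, together with any random environment, is stationary and ergodic under time shifts. We assume no moments. Let $N(t)$ be the number of units arriving in $(-t,0]$.

Write $C(s,t]$ and $Z(s,t]$ for the finishing time and the clearing time of the units arriving in $(s,t]$. If there are none, set $C=-\infty$ and $Z=0$. The time needed to empty the system when the arrivals stop at time $0$ is
\begin{align}
W=\sup_{t>0}\max\{0,C(-t,0]\}.
\end{align}
The system is \emph{stable} if $W<\infty$ a.s. For infinite server and elastic queues, this is equivalent to $P(L<\infty)=1$, where $L$ is the number of customers at time $0$ in the system started in the remote past (Lemma \ref{lem:elastic}).

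Define the load by
\begin{align}\label{eq:rho}
\rho=\limsup_{t\to\infty}\frac{Z(-t,0]}{t}.
\end{align}
It is a constant, and it is a limit whenever it is finite. Every monotone separable system is stable if $\rho<1$ and unstable if $\rho>1$ (Theorem \ref{thm:saturation} in Appendix \ref{app:saturation}). As in the classical rule, the case $\rho=1$ is left open.

To compute $\rho$, we use either of two hypotheses.
\begin{enumerate}
\item[(H1)] The marks are i.i.d.\ and independent of the $\sigma$-field $\cG$ of the arrival times. The clearing time of a list is at least that of each single unit in it.
\item[(H2)] The marks are conditionally independent given a shift-invariant $\sigma$-field $\cG$ containing the arrival times. The clearing time of a list is at least that of each of its initial segments.
\end{enumerate}
Hypothesis (H1) covers elastic queues with i.i.d.\ customers and arbitrarily dependent batch sizes. Hypothesis (H2) covers infinite server queues whose sojourn times are correlated within a batch, or depend on the batch size or on an environment.

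Under either hypothesis, $Z(-t,0]$ may be replaced in \eqref{eq:rho} by its conditional mean given $\cG$, even when its unconditional mean is infinite. For a scalable system under (H1), this gives the balance criterion
\begin{align}\label{eq:balance}
\text{stable}&\iff D(N(t))=O(t)\ \text{a.s.}\notag\\
&\iff D(N(t))=o(t)\ \text{a.s.}
\end{align}
(Theorems \ref{thm:mean} and \ref{thm:balance} in Appendix \ref{app:balance}). Equivalently, consecutive arrivals can be merged into larger batches, without looking at the marks, so that the new batch size $X^{*}$ satisfies $E[D(X^{*})]<\infty$. Thus the sufficient condition of \cite{Toyoizumi} becomes necessary once regrouping is allowed.

For the infinite server queue with i.i.d.\ sojourn times independent of the arrivals, the criterion has a quantitative form. For $0\le z<1$, let
\begin{align}\label{eq:b}
b(z)=P\bigl(m((1-z)N(t))>t\text{ for some }t>0\bigr).
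\end{align}
Then, for every demand and every sojourn time law,
\begin{align}\label{eq:pgf}
\tfrac17\,b(z)\le 1-E[z^{L}]\le 2\,b(z)
\end{align}
(Theorem \ref{thm:pgf} in Appendix \ref{app:pgf}). This takes the place of the explicit generating function that is available for Poisson batches. It also decides which moments of $L$ of order below $1$ are finite.

\section{Battles against dependent demand surges}\label{sec:battles}

In the first four battles, the service times are i.i.d.\ and independent of the arrivals. We say that $S$ has order $q$ if $\Fb(r)\asymp(1+r)^{-q}$, and that the batch size $X$ has order $p>0$ if $P(X=k)\asymp k^{-p-1}$. The fractional power laws of \cite{Toyoizumi} are examples. We always take $q>1$.

\begin{battle}[Arbitrary demand; its growth decides]
If $S$ has order $q$, then by \eqref{eq:balance} the infinite server queue is stable if and only if
\begin{align}
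N(t)=O(t^{q})\quad\text{a.s.}
\end{align}
If $\Fb(r)\asymp 1/(r\log^{2}r)$ at infinity, then $m(n)\asymp n/\log n$, and the condition is $N(t)=O(t\log t)$.

The Borel--Cantelli lemmas alone say that stability means $\sum_{T_{u}\le0}\Fb(-T_{u})<\infty$. For a deterministic stream, the growth bound does not imply this. With $S$ of order $q$ and $N(t)\sim t^{q}/\log t$, the series diverges. The criterion shows that a stationary demand cannot behave in this way.
\end{battle}

\begin{battle}[Persistent surges; the infinite server wins a rematch]\label{battle:runs}
Let batches arrive at Poisson epochs, let $X$ have order $p$, and let $S$ have order $q$. Fix $a\ge0$. The batch sizes come in independent runs. With probability proportional to $P(X=k)/\lceil k^{a}\rceil$, a run consists of $\lceil k^{a}\rceil$ batches of size $k$. In the stationary version, each batch size has the law of $X$, whatever the value of $a$.

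By Corollary \ref{cor:cycles}, the infinite server queue is stable if and only if $\sum_{k}k^{-p-1-a}k^{(1+a)/q}<\infty$, that is,
\begin{align}
(p+a)q>1+a .
\end{align}
For $a=0$ this is the balance $pq>1$ of \cite{Toyoizumi}, where the pair $(p,q)=(1/2,2)$ defeats the server. For every $a>0$ the server wins against that pair, although the longest sojourn time in a batch still has infinite mean.
\end{battle}

\begin{battle}[Flattening the curve; the winner does not change]
Let the customers pass through a waiting room before they enter a scalable system satisfying (H1). The release rule is arbitrary, provided that it is independent of the marks and that the content $B(s)$ of the room is finite and jointly stationary and ergodic with the demand.

The number of releases in $(-t,0]$ is $N'(t)=N(t)+B(-t)-B(0)$. Choose $K$ with $P(B(0)\le K)>0$, and let $t'\ge t$ be the next integer with $B(-t')\le K$, in the time unit of Appendix \ref{app:saturation}. Then $t'/t\to1$, and
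\begin{align}
N(t)-B(0)\le N'(t)\le N(t')+K .
\end{align}
Since $D$ is nondecreasing and subadditive, \eqref{eq:balance} gives the same answer for $N'$ as for $N$.
\end{battle}

\begin{battle}[A sublinear provider; it matches the infinite server]
Let $S$ have order $q$, and let $c(n)\to\infty$. By Theorem \ref{thm:elastic} in Appendix \ref{app:elastic}, the elastic queue has
\begin{align}
D(n)\asymp n^{1/q}+\sum_{k=1}^{n}\frac1{c(k)} .
\end{align}
It withstands the same demands as the infinite server queue if and only if $\inf_{n}c(n)/n^{1-1/q}>0$. For $q=2$, it is enough to run $\lceil\sqrt n\,\rceil$ servers for $n$ customers. With $c(n)=\lceil n^{\gamma}\rceil$, $0<\gamma<1$, and independent batches of order $p$ at Poisson epochs, the queue is stable if and only if $p>\max\{1/q,1-\gamma\}$.
\end{battle}

\begin{battle}[Long silences; the demand can win below load one]\label{battle:silence}
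Suppose only that the sequence of interarrival times and marks is stationary and ergodic. If the interarrival times have infinite mean, the demand has no time-stationary version, and the saturation rule can fail. For systems whose clearing time does not decrease when a list is extended, $\rho<1/4$ still guarantees stability. No larger constant does (Theorem \ref{thm:quarter} in Appendix \ref{app:quarter}).
\end{battle}

\appendix

\section{Stability criteria without moments}\label{app:saturation}

We start with standard consequences of the axioms \cite{BaccelliFoss}.

\begin{lemma}\label{lem:basic}
In a monotone separable system, deleting an initial segment of a list does not increase $C$ or $Z$, and $Z$ is subadditive under concatenation of lists. If $0=t_{0}<t_{1}<\cdots$ tends to infinity and $z_{i}=Z(-t_{i},-t_{i-1}]$, then
\begin{align}
W&\ge\sup_{t>0}\bigl(Z(-t,0]-t\bigr),\label{eq:lower}\\
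W&\le\sup_{k\ge1}\bigl(z_{1}+\dots+z_{k}-t_{k-1}\bigr).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Move an initial segment far into the past. By (ii), this does not increase $C$. By (iii) and (iv), it has the same effect as deleting the segment.

Next, split a list into two consecutive parts. Delay all the units of the second part to one time, by which they have all arrived and the first part is finished. Axioms (ii)--(iv) give the subadditivity of $Z$. For $r<s<t$, they also give
\begin{align}\label{eq:lindley}
C(r,t]\le\max\{C(r,s],t\}+Z(s,t].
\end{align}
Iterating \eqref{eq:lindley} proves \eqref{eq:upper}. Advancing all the units of $(-t,0]$ to time $-t$ proves \eqref{eq:lower}.
\end{proof}

In particular, $D(n)$ is nondecreasing and subadditive.

In an ergodic flow, the shift by $s$ is ergodic for all but countably many $s$ \cite{PughShub}. We choose the time unit so that the shift by $1$ is ergodic. Let $A$ be an event with $P(A)>0$, and write $E_{A}=E[\,\cdot\mid A]$. Let $r_{1}<r_{2}<\cdots$ be the positive integers $r$ such that $A$ occurs when the origin is moved to $-r$, and put $r_{0}=0$. Moving the origin to $-r_{1}$ is an ergodic transformation preserving $P(\cdot\mid A)$, and Kac's formula gives $E_{A}[r_{j}]=j/P(A)$ \cite{Krengel}.

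\begin{lemma}\label{lem:induce}
Let $U(s,t]$ be a finite nonnegative stationary function of intervals. Suppose that it is subadditive over adjacent intervals and nondecreasing as $s$ decreases.
\begin{enumerate}
\item[(a)] The upper and lower limits of $U(-t,0]/t$ are a.s.\ constants in $[0,\infty]$.
\item[(b)] If $E_{A}[U(-r_{1},0]]<\infty$ for some $A$, then a.s.
\begin{align}\label{eq:kingman}
\lim_{t\to\infty}\frac{U(-t,0]}{t}=\inf_{j\ge1}\frac{E_{A}[U(-r_{j},0]]}{E_{A}[r_{j}]} .
\end{align}
\item[(c)] If the upper limit is finite, then (b) applies to
$A=\{U(-n,0]\le Kn\text{ for all integers }n\ge1\}$ when $K$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $U(-t,0]\le U(-t,-1]+U(-1,0]$, each of the two limits is at most the same limit seen from time $-1$. The two have the same law, so they are a.s.\ equal. Ergodicity gives (a).

Kingman's theorem \cite{Kingman} states that an integrable ergodic subadditive sequence $U_{j}\ge0$ satisfies $U_{j}/j\to\inf_{j}E[U_{j}]/j$ a.s. Apply it to $U_{j}=U(-r_{j},0]$ under $P(\cdot\mid A)$. Since $r_{j}/j\to1/P(A)$, we obtain \eqref{eq:kingman} on $A$ along $t=r_{j}$. Monotonicity extends it to all $t$, and (a) extends it to almost every outcome.

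In (c), $P(A)>0$ for large $K$, and $U(-r_{1},0]\le Kr_{1}$ on $A$.
\end{proof}

\begin{theorem}\label{thm:saturation}
Let a monotone separable system receive a time-stationary ergodic demand. Then $\rho$ is a.s.\ constant, and $Z(-t,0]/t\to\rho$ a.s.\ if $\rho<\infty$. If $\rho<1$, then $W<\infty$ a.s. If $\rho>1$, then $W=\infty$ a.s.
\end{theorem}

\begin{proof}
The first assertions are Lemma \ref{lem:induce} for $U=Z$, and the last one follows from \eqref{eq:lower}.

Let $\rho<1$. By Lemma \ref{lem:induce}, there are $A$ and $j$ with $E_{A}[Z(-r_{j},0]]<E_{A}[r_{j}]$. Use \eqref{eq:upper} with $t_{i}=r_{ij}$. Under $P(\cdot\mid A)$ the sequence $(z_{i})$ is stationary and integrable. Hence $(z_{1}+\dots+z_{k})/k$ converges to a random variable with mean $E_{A}[z_{1}]$, while $t_{k-1}/k\to E_{A}[r_{j}]$. With positive probability the first limit is smaller than the second, and then $W<\infty$.

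By \eqref{eq:lindley}, if $W$ is finite when seen from time $-1$, then it is finite at time $0$. So $\{W<\infty\}$ is invariant up to a null set, and it has probability one.
\end{proof}

\section{The generating function under stationary arrivals}\label{app:pgf}

We use two standard facts. First, a stationary random measure $\sigma$ on $\mathbb{R}$ with intensity $a$ satisfies
\begin{align}\label{eq:maximal}
P\bigl(\sigma(-t,0]>t/2\text{ for some }t>0\bigr)\le2a,
\end{align}
and the same holds for $(0,t]$. This is the maximal ergodic inequality \cite{Krengel}, applied on finer and finer dyadic grids. Second, in any stationary scheme that moves mass along the line, the mean mass sent from a unit interval equals the mean mass that it receives. This mass transport principle follows by summing over pairs of unit intervals.

\begin{lemma}\label{lem:transport}
Let the points $T_{u}$ carry nonincreasing functions $f_{u}:[0,\infty)\to[0,1]$, and let this marked process be stationary and locally finite. Define
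\begin{align}
\Lambda(s)&=\sum_{T_{u}\le s}f_{u}(s-T_{u}),\\
\Phi(I)&=\int_{0}^{\infty}\min\Bigl\{1,\sum_{T_{u}\in I}f_{u}(r)\Bigr\}\,dr .
\end{align}
Let $a=E[\min\{1,\Lambda(0)\}]$, and let $b$ be the probability that $\Phi(-t,0]>t$ for some $t>0$. Then $b/4\le a\le2b$.
\end{lemma}

\begin{proof}
We first prove $b\le4a$. Let $Q=\{s:\Lambda(s)\le1\}$, write $|\cdot|$ for Lebesgue measure, and put
\begin{align}
w_{u}&=\int_{Q\cap[T_{u},\infty)}f_{u}(s-T_{u})\,ds,\\
\sigma(I)&=|I\setminus Q|+\sum_{T_{u}\in I}w_{u}.
\end{align}
By mass transport, the atoms $w_{u}$ have intensity $E[\Lambda(0);\Lambda(0)\le1]$. So $\sigma$ has intensity $a$. By \eqref{eq:maximal}, outside an event of probability at most $4a$, both $\sigma(-t,0]$ and $\sigma(0,t]$ are at most $t/2$ for all $t>0$. We work outside that event.

Fix $t>0$ and put $\beta=|(-t,0]\setminus Q|$. For $T_{u}\in(-t,0]$ and $r>0$, the set $[T_{u},T_{u}+r]\setminus Q$ has measure at most $\beta+r/2$. Therefore
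\begin{align}
|Q\cap[T_{u},T_{u}+r]|\ge\tfrac12(r-2\beta)^{+}.
\end{align}
The level sets of $f_{u}$ are intervals starting at $0$. Integrating over the levels gives $w_{u}\ge\frac12\int_{2\beta}^{\infty}f_{u}(r)\,dr$. Splitting the integral that defines $\Phi$ at $2\beta$, we obtain
\begin{align}
\Phi(-t,0]\le2\beta+2\!\!\sum_{T_{u}\in(-t,0]}\!\!w_{u}=2\sigma(-t,0]\le t .
\end{align}
This proves $b\le4a$.

We now prove $a\le2b$. Points with $\int f_{u}=0$ affect neither $a$ nor $b$, so we discard them. Let
\begin{align}
\Gamma=\{s:\Phi(s-t,s]\le t\text{ for all }t>0\}.
\end{align}
Then $P(0\notin\Gamma)=b$, and $\Gamma$ misses every interval $[T_{u},T_{u}+\int f_{u})$. Being stationary, $\Gamma$ is a.s.\ either empty or unbounded in both directions.

When $\Gamma$ is nonempty, group the points by the value of $e=\inf(\Gamma\cap[T_{u},\infty))$. Each group is finite. If $\alpha$ is its earliest point, the group lies in $[\alpha,e)$. These intervals are disjoint and miss $\Gamma$. Attach to the group the function $\varphi(r)=\min\{1,\sum f_{u}(r)\}$, where the sum runs over the group. Taking $s\in\Gamma$ with $s\ge e$ arbitrarily close to $e$, we find
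\begin{align}\label{eq:group}
\int_{0}^{\infty}\varphi(r)\,dr\le e-\alpha .
\end{align}

Let each group send the mass $\varphi(s-e)\,ds$ to the points $s\ge e$, drawing it uniformly from $[\alpha,e)$. By \eqref{eq:group}, the mean mass sent per unit length is at most $b$. If $s\in\Gamma$, every point $T_{u}\le s$ belongs to a group with $e\le s$, and $f_{u}(s-T_{u})\le f_{u}(s-e)$. So the density received at $s$ is at least $\min\{1,\Lambda(s)\}$. Thus $E[\min\{1,\Lambda(0)\};0\in\Gamma]\le b$. The event $\{0\notin\Gamma\}$ contributes at most another $b$.
\end{proof}

\begin{theorem}\label{thm:pgf}
Consider an infinite server queue with time-stationary demand, whose units are conditionally independent given $\cG$ as in (H2). Let $M_{u}(r)$ count the customers of unit $u$ with sojourn time greater than $r$. For $0\le z<1$, let $b(z)$ be the probability $b$ of Lemma \ref{lem:transport} for
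\begin{align}
f_{u}(r)=1-E[z^{M_{u}(r)}\mid\cG].
\end{align}
Then \eqref{eq:pgf} holds, with $z^{\infty}=0$. If the units are i.i.d.\ customers independent of the arrivals, $b(z)$ is given by \eqref{eq:b}.
\end{theorem}

\begin{proof}
Since $L=\sum_{T_{u}\le0}M_{u}(-T_{u})$, we have
\begin{align}
1-E[z^{L}\mid\cG]=1-\prod_{T_{u}\le0}\bigl(1-f_{u}(-T_{u})\bigr).
\end{align}
The right side is at most $\min\{1,\Lambda(0)\}$. It is at least $1-e^{-\Lambda(0)}\ge(1-e^{-1})\min\{1,\Lambda(0)\}$. Apply Lemma \ref{lem:transport}, and note that $(1-e^{-1})/4>1/7$. For i.i.d.\ customers, $f_{u}=(1-z)\Fb$, so $\Phi(-t,0]=m((1-z)N(t))$.
\end{proof}

\begin{corollary}
For i.i.d.\ customers independent of the arrivals, with $E[S]<\infty$, let
\begin{align}
N^{*}=\inf\{x>0:m(N(t)/x)\le t\text{ for all }t>0\}.
\end{align}
For $0<\nu<1$, we have $E[L^{\nu}]<\infty$ if and only if $E[(N^{*})^{\nu}]<\infty$.
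\end{corollary}

\begin{proof}
For $x\ge1$, we have $P(N^{*}>x)=b(1-1/x)$. By \eqref{eq:pgf}, this is comparable to $E[\min\{1,L/x\}]$. Integrate both against $x^{\nu-1}\,dx$ over $[1,\infty)$.
\end{proof}

\section{The balance of demand growth and clearing time}\label{app:balance}

Let $Y_{u}$ be the clearing time of the single unit $u$. For a list $1,\dots,n$, let $Z_{j,k}$ be the clearing time of the units $j,\dots,k$, with $Z_{j,k}=0$ if $j>k$. The next lemma adapts the argument of \cite{HJ}.

\begin{lemma}\label{lem:HJ}
Let the marks be independent, and let $x\ge0$ satisfy $P(Z_{1,k}>x)\le1/2$ for all $k\le n$. Then
\begin{align}
E[Z_{1,n}]\le2x+2E\Bigl[\max_{u\le n}Y_{u}\Bigr].
\end{align}
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Then $d=\max_{k\le n}E[Z_{1,k}]$ is finite by subadditivity. Fix $k$, and let $B_{j}$ be the event that $j$ is the largest index with $Z_{j,k}>x$. By Lemma \ref{lem:basic}, the events $B_{j}$ partition $\{Z_{1,k}>x\}$, and
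\begin{align}
Z_{1,k}\le x+\max_{u\le n}Y_{u}+\sum_{j\le k}Z_{1,j-1}1_{B_{j}} .
\end{align}
The event $B_{j}$ depends only on the marks $j,\dots,k$, so it is independent of $Z_{1,j-1}$. Taking means and maximizing over $k$ gives $d\le x+E[\max_{u}Y_{u}]+d/2$.
\end{proof}

Put $\Zb(s,t]=E[Z(s,t]\mid\cG]\in[0,\infty]$. Under (H1), $\Zb(-t,0]=D(N(t))$.

\begin{theorem}\label{thm:mean}
Let a monotone separable system receive a time-stationary ergodic demand, and assume (H1) or (H2). Then
\begin{align}
\limsup_{t\to\infty}\frac{\Zb(-t,0]}{t}=\rho\quad\text{a.s.},
\end{align}
and the upper limit is a limit if $\rho<\infty$.
\end{theorem}

\begin{proof}
Under both hypotheses, the clearing time of a list is at least $Y_{u}$ for each of its units. For (H2), this uses Lemma \ref{lem:basic}. Let
\begin{align}
R=\sup_{n\ge1}\Zb(-n,0]/n .
\end{align}

\emph{Step 1. If $P(R<\infty)>0$, then $\rho<\infty$ and $\Zb(-t,0]/t\to\rho$ a.s.}

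Choose $K$ such that $A=\{R\le K\}$ has positive probability. Every unit precedes some integer time at which $A$ occurs, so $E[Y_{u}\mid\cG]<\infty$ for all $u$. Hence $\Zb$ is finite, and it satisfies the assumptions of Lemma \ref{lem:induce}. Since $A$ and $r_{j}$ are $\cG$-measurable,
\begin{align}
E_{A}[Z(-r_{j},0]]=E_{A}[\Zb(-r_{j},0]]\le KE_{A}[r_{j}].
\end{align}
Thus \eqref{eq:kingman} applies to both $Z$ and $\Zb$ and gives the same finite limit.

\emph{Step 2. If $\rho<\infty$, then $P(R<\infty)>0$.}

Put $K=\rho+1$. Almost surely, $Z(-t,0]\le Kt$ for all large $t$. Hence $Y_{u}\le K|T_{u}|$ for all but finitely many units with $T_{u}\le0$. The second Borel--Cantelli lemma, applied conditionally on $\cG$, gives
\begin{align}
\sum_{T_{u}\le0}P\bigl(Y_{u}>K|T_{u}|\bigm|\cG\bigr)<\infty\quad\text{a.s.}
\end{align}
Apply Lemma \ref{lem:transport} to $f_{u}(r)=\varepsilon P(Y_{u}>Kr\mid\cG)$ with $0<\varepsilon<1$. By dominated convergence, $a<1/4$ for small $\varepsilon$, and then $b<1$. So, with positive probability, we have for all $n$
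\begin{align}\label{eq:maxY}
E\Bigl[\max_{T_{u}\in(-n,0]}Y_{u}\Bigm|\cG\Bigr]\le\frac K\varepsilon\,\Phi(-n,0]\le\frac{Kn}{\varepsilon}.
\end{align}

Next, the events $\{Z(-k,0]>Kk\text{ for some }k\ge n\}$ decrease to a null set. Therefore, a.s.,
\begin{align}\label{eq:median}
P\bigl(Z(-n,0]>Kn\bigm|\cG\bigr)\le1/2
\end{align}
for all large $n$. The bound \eqref{eq:median} passes to every initial segment of the list of units in $(-n,0]$. Under (H2), this is immediate. Under (H1), the initial segment has the same conditional law as the final segment of equal length, to which Lemma \ref{lem:basic} applies.

On the event \eqref{eq:maxY}, Lemma \ref{lem:HJ} now gives $\Zb(-n,0]\le2Kn(1+1/\varepsilon)$ for all large $n$. Since $\Zb(-n,0]$ is nondecreasing in $n$, we have $R<\infty$ on that event.

The two steps prove the theorem when $\rho<\infty$. If $\rho=\infty$, Step 1 shows that $R=\infty$ a.s. By monotonicity in $n$, the upper limit is then infinite.
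\end{proof}

\begin{theorem}\label{thm:balance}
Let a scalable monotone separable system receive a time-stationary ergodic demand, and assume (H1). The following are equivalent.
\begin{enumerate}
\item[(a)] The system is stable.
\item[(b)] $D(N(t))=O(t)$ a.s.
\item[(c)] There is $A\in\cG$ with $P(A)>0$ such that the merged batch size $X^{*}=N(r_{1})$ satisfies $E_{A}[D(X^{*})]<\infty$.
\item[(d)] $D(N(t))=o(t)$ a.s.
\end{enumerate}
If they fail, then $\limsup D(N(t))/t=\infty$ and $W=\infty$ a.s.
\end{theorem}

\begin{proof}
Theorems \ref{thm:saturation} and \ref{thm:mean} give (a)$\Rightarrow$(b), (d)$\Rightarrow$(a) and the last assertion. Lemma \ref{lem:induce}(c), applied to $\Zb$, gives (b)$\Rightarrow$(c).

Assume (c), and put $X_{i}^{*}=N(r_{i})-N(r_{i-1})$. For every integer $M$,
\begin{align}
D(N(r_{j}))\le D(jM)+\sum_{i\le j}D(X_{i}^{*})1_{\{X_{i}^{*}>M\}} .
\end{align}
Since $D(jM)=o(j)$, formula \eqref{eq:kingman} yields
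\begin{align}
\lim_{t\to\infty}\frac{D(N(t))}{t}\le P(A)\,E_{A}[D(X^{*});X^{*}>M].
\end{align}
Letting $M\to\infty$ proves (d).
\end{proof}

Condition (c) is unchanged by time reversal. So $N(t)$ may equally count the arrivals in $(0,t]$, and a demand and its reversal give the same answer.

\begin{corollary}\label{cor:infinite}
An infinite server queue with time-stationary ergodic demand satisfying (H1) or (H2) is stable if and only if the conditional mean, given $\cG$, of the longest sojourn time among the arrivals in $(-t,0]$ is $O(t)$ a.s.
\end{corollary}

\begin{proof}
If $\rho<\infty$, take $A$ from Lemma \ref{lem:induce}(c) with $U=Z$. Then $Z(-r_{j},0]$ is the maximum of $j$ identically distributed integrable variables, so its mean is $o(j)$. Hence $\rho\in\{0,\infty\}$, which is Tanny's law \cite{Tanny}. Apply Theorems \ref{thm:saturation} and \ref{thm:mean}.
\end{proof}

\begin{corollary}\label{cor:cycles}
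In Theorem \ref{thm:balance}, suppose that the arrivals are regenerative, with i.i.d.\ cycles of finite mean length. Let $X$ be the number of units in a cycle. The system is stable if and only if $E[D(X)]<\infty$.
\end{corollary}

\begin{proof}
Let $X_{j}$ be the count in the $j$th complete cycle before time $0$. The distance of this cycle from the origin grows linearly in $j$. If $E[D(X)]<\infty$, subadditivity and the strong law give $D(N(t))=O(t)$. Otherwise, $\limsup D(X_{j})/j=\infty$ by the second Borel--Cantelli lemma.
\end{proof}

\begin{corollary}\label{cor:compare}
Consider two scalable systems satisfying (H1), with positive mean clearing times $D_{1}$ and $D_{2}$. The second is stable for every time-stationary ergodic arrival process for which the first is stable if and only if $D_{2}(n)=O(D_{1}(n))$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:balance}. If the bound fails, choose distinct $n_{k}$ with $D_{2}(n_{k})\ge2^{k}D_{1}(n_{k})$. Take independent batches at Poisson epochs, with $P(X=n_{k})$ proportional to $2^{-k}/D_{1}(n_{k})$. Then $E[D_{1}(X)]<\infty=E[D_{2}(X)]$, and Corollary \ref{cor:cycles} applies.
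\end{proof}

\begin{remark}
The conditioning in Theorem \ref{thm:mean} is needed: Battle \ref{battle:runs} has stable cases with $E[Z(-t,0]]=\infty$ for all $t>0$. The monotonicity requirements in (H1) and (H2) cannot simply be dropped either. If each arrival cancels all earlier work, then $C=t_{n}+S_{n}$. This system is always stable, but $D(n)=E[S]$ may be infinite.
\end{remark}

\section{Queues with an elastic number of servers}\label{app:elastic}

\begin{lemma}\label{lem:elastic}
Every elastic queue is monotone separable. For time-stationary demand, $P(W<\infty)=1$ if and only if $P(L<\infty)=1$.
\end{lemma}

\begin{proof}
Since $c(n)-1\le c(n-1)\le c(n)$, no service is interrupted. If $k$ customers have arrived and $d$ have left, the number who have started service is $d+c(k-d)$. This is nondecreasing in both $k$ and $d$.

Advance some arrivals, keeping their order. We claim that no service starts later. Suppose that this holds for the customers before $i$, and let $s$ be the original starting time of $i$. In the original system, only customers before $i$ have left by time $s$. So in the new system, both $k$ and $d$ are at least as large at time $s$, and $i$ has started by then. This proves the claim and axiom (ii). The other axioms are immediate.

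Now move an initial segment of the customers to the far past, or a final segment to the far future. The claim shows that admitting earlier customers can only delay the departure of a given customer, and admitting later ones can only advance it. In particular, the set of customers present at time $0$ increases as the starting time $-t$ decreases, and $L$ is the size of its limit.

If $L<\infty$, then $W$ is at most the total service time of this finite set. If $W<n$, then all the customers who arrived by time $0$ have left by time $n$, for every starting time. Only arrivals from $(0,n]$ are then present. By stationarity, $P(L<\infty)\ge P(W<n)$ for all $n$.
\end{proof}

\begin{theorem}\label{thm:elastic}
Consider an elastic queue with $c(n)\to\infty$. Let the service times be i.i.d.\ with finite mean and independent of the arrivals. The queue is scalable and satisfies (H1), so Theorem \ref{thm:balance} applies.

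Suppose also that $\Fb(2r)\ge\delta\Fb(r)$ for some $\delta\in(0,1)$ and all $r\ge0$. Then
\begin{align}\label{eq:elasticD}
D(n)\asymp m(n)+h(n),\qquad h(n)=\sum_{k=1}^{n}\frac1{c(k)} .
\end{align}
In this case, the queue is stable for the same time-stationary ergodic arrival processes as the infinite server queue if and only if
\begin{align}\label{eq:staff}
\inf_{n\ge1}\frac{c(n)\,m(n)}{n}>0 .
\end{align}
\end{theorem}

\begin{proof}
Clearly $Z\ge\max_{i}S_{i}$. This gives (H1) and $D(n)\ge(1-e^{-1})m(n)$.

For an upper bound, let $n$ customers arrive at time $0$, and rank them from the back of the line. Let $J_{j}$ be the set of customers with ranks in $[2^{j},2^{j+1})$. Consider the period after all the customers of higher rank have left. While the customer of rank $2^{j}$ is waiting, at least $c(2^{j})$ servers are busy, all with members of $J_{j}$. Once that customer starts, all of $J_{j}$ leaves within $\max_{i\in J_{j}}S_{i}$. Summing over $j$ gives
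\begin{align}\label{eq:Dupper}
D(n)&\le\sum_{2^{j}\le n}\Bigl(\frac{2^{j}E[S]}{c(2^{j})}+m(2^{j})\Bigr)\notag\\
&\le2E[S]\,h(n)+\sum_{2^{j}\le n}m(2^{j}).
\end{align}
Both terms are $o(n)$, so the queue is scalable.

For a second lower bound, treat simultaneous departures one at a time. Let $\ell_{i}$ be the number of customers present when customer $i$ starts. These numbers are deterministic. The first $c(n)$ of them equal $n$, and the others are the values $1\le\ell<n$ with $c(\ell+1)=c(\ell)$. Share each instant of $[0,Z]$ equally among the customers in service. Customer $i$ receives at least $S_{i}/c(\ell_{i})$. At the omitted values $\ell<n$, the function $c$ takes each of the values $1,\dots,c(n)-1$ once. Hence
\begin{align}\label{eq:Dlower}
D(n)\ge E[S]\sum_{i}\frac1{c(\ell_{i})}\ge E[S]\,\bigl(h(n)-1-\log n\bigr).
\end{align}

The tail assumption and \eqref{eq:m} give $m(y/\delta)\ge2m(y)$. Therefore $\sum_{2^{j}\le n}m(2^{j})=O(m(n))$ and $1+\log n=O(m(n))$. Now \eqref{eq:Dupper} and the two lower bounds prove \eqref{eq:elasticD}.

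By Corollary \ref{cor:compare}, the two queues are stable for the same arrivals if and only if $h(n)=O(m(n))$. This is equivalent to \eqref{eq:staff}, because
\begin{align}
\frac{n}{c(n)}\le h(n)\le\sum_{2^{j}\le n}\frac{2^{j}}{c(2^{j})}
\end{align}
and $\sum_{2^{j}\le n}m(2^{j})=O(m(n))$.
\end{proof}

\section{Interarrival times with infinite mean}\label{app:quarter}

We now drop time-stationarity and keep the definitions of $W$ and $\rho$. The constant $4$ below, and the ratio argument showing that it is optimal, come from the classical analysis of doubling strategies \cite{Doubling}.

\begin{theorem}\label{thm:quarter}
Consider monotone separable systems in which the clearing time of a list is at least that of each of its initial segments. For every locally finite stream of units, $\rho<1/4$ implies $W<\infty$, and $\rho>1$ implies $W=\infty$.

For every $\rho_{0}\in(1/4,1)$, there are such a system and a stationary ergodic sequence of interarrival times and marks for which $\rho=\rho_{0}$ and $W=\infty$ a.s.
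\end{theorem}

\begin{proof}
The case $\rho>1$ follows from \eqref{eq:lower}. If $\rho<1/4$, use \eqref{eq:upper} with $t_{i}=2^{i}$ for $i\ge1$. For large $i$, we have $z_{i}\le Z(-2^{i},0]\le2^{i-2}$. So $z_{1}+\dots+z_{k}-2^{k-1}$ is bounded above.

For the example, let a machine split its customers into consecutive groups and serve the groups in order. A group starts when all its members have arrived and the preceding group is finished. It takes the largest service time of its members. Let $C$ be the earliest finishing time over all splittings. Axioms (i)--(iii) are clear. Deleting customers never increases $C$, and this fact, together with concatenation of schedules, gives (iv). The clearing time is $Z=\max_{i}S_{i}$.

Choose $\beta>1$ with $\kappa=\beta/\rho_{0}<4$. A \emph{ladder} of scale $\ell$ ending at time $e$ consists of $K$ customers. For $1\le j\le K$, one arrives at $e-\ell\beta^{j}$ with service time $\rho_{0}\ell\beta^{j}$. By scaling, the ladder alone is finished at time $e+\eta\ell$, where $\eta$ does not depend on $e$ or $\ell$. We claim that $\eta>0$ when $K$ is large.

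Take $e=0$ and $\ell=1$, and suppose that some splitting finishes by time $0$. Number its groups from the last to the first. Let $-x_{i}$ be the earliest arrival time in group $i$, and put $x_{0}=1$ and $s_{i}=x_{1}+\dots+x_{i}$. Group $i$ cannot start before $-\beta x_{i-1}$, and the groups $i,\dots,1$ together take $\rho_{0}s_{i}$. Therefore $s_{i}\le\kappa x_{i-1}$. The ratios $y_{i}=s_{i}/s_{i-1}$ exceed $1$ and satisfy $y_{2}\le\kappa$ and
\begin{align}
y_{i}\le\kappa\Bigl(1-\frac1{y_{i-1}}\Bigr)\le\frac\kappa4\,y_{i-1}\qquad(i\ge3).
\end{align}
So the number of groups is at most a constant $I$ depending only on $\kappa$. Since $x_{i}\le\kappa x_{i-1}$, we get $\beta^{K}\le\kappa^{I}$. This is false for large $K$, which proves the claim. Fix such a $K$.

A ladder occupies the interval $[e-\ell\beta^{K},e)$. Place ladders end to end, with scales $2^{V_{n}^{3}}$ for $n\in\mathbb{Z}$, where the $V_{n}$ are i.i.d.\ and $P(V_{n}=v)=2^{-v}$ for $v\ge1$. Put the origin at the arrival of a uniformly chosen customer of ladder $0$. The sequence of interarrival and service times is then stationary and ergodic. Every customer $u$ of an earlier ladder has $S_{u}\le\rho_{0}|T_{u}|$, so $\rho\le\rho_{0}$.

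Let $n_{v}$ be the least $n\ge1$ with $V_{-n}\ge v$. It has mean $2^{v-1}$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $n_{v}\le4^{v}$ for all large $v$. Ladder $-n_{v}$ then has scale $\ell\ge2^{v^{3}}$, and its end satisfies
\begin{align}
|e|\le\beta^{K}\bigl(2^{V_{0}^{3}}+4^{v}2^{(v-1)^{3}}\bigr)=o(\ell)
\end{align}
as $v\to\infty$. These ladders show that $\rho=\rho_{0}$. They also give $W\ge e+\eta\ell\to\infty$.
\end{proof}

\end{document}
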